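# An Accelerated Subgradient Path Following Method for Nonsmooth Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra and Ozevin [16] solve convex programs with $m$ constraints of bounded curvature using $O(\rho^{-3}\sqrt m\,|\ln\epsilon|)$ subgradient oracle calls and as many Newton steps, where $1/\rho$ is a condition number. We give a method that needs $O(1+\rho^{-1/2})$ calls and, up to logarithmic factors, $\sqrt m+\rho^{-1/2}$ Newton steps. It also handles nondifferentiable functions and functions with Hölder continuous gradients. In each case the number $\mathcal N$ of calls has the optimal dimension-free order in $\epsilon$. For $m=O(n)$, a randomized implementation with fast matrix multiplication uses $n^{2+o(1)}(\sqrt n+\mathcal N)$ real arithmetic operations, again up to logarithmic factors. We assume strict feasibility and known problem constants. Unlike [16], we need the oracle and the curvature bounds on a ball around the feasible set.

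**Key Words:** Convex programming, interior point methods, nonsmooth optimization, oracle complexity

## 1. Introduction

We study the problem

$$(NSCP)\begin{cases}\textit{maximize} & c_0(x)\\ \textit{subject to} & c_i(x)\ge 0,\ i=1,\dots,m,\end{cases}$$

with concave functions $c_i:\mathbb R^n\to\mathbb R$ and optimal value $z^*$. Fix an accuracy $\epsilon>0$. Our assumptions are the following.

**A1** Every feasible point has norm at most $r$. On the ball $\mathcal B=\{x:\|x\|\le18r\}$ we have $|c_i|\le\widehat K$ for all $i$, where $\widehat K\ge\epsilon$.

**A2** An oracle call at $y\in\mathcal B$ returns $c_i(y)$ and one element of $\partial c_i(y)$, for $i=0,\dots,m$.

**A3** There are $\nu_i\in[0,1]$ and $\gamma_i\ge0$ such that, for all $x,y\in\mathcal B$ and $h\in\partial c_i(y)$,
$$c_i(y)+h^T(x-y)-c_i(x)\le\gamma_i\|x-y\|^{1+\nu_i}.$$

**A4** Some point satisfies $c_0\ge z^*-\epsilon$ and $c_i\ge\tau_i>0$ for $i=1,\dots,m$. We put $\tau_0=\epsilon$.

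The algorithm knows these constants, but it is not given a feasible point. Every finite concave function satisfies A3 with $\nu_i=0$ and some $\gamma_i$. Define

$$\mathcal N=1+\max_{0\le i\le m}\Big(\frac{\gamma_ir^{1+\nu_i}}{\tau_i}\Big)^{2/(1+3\nu_i)},\qquad \mathcal L=\ln\Big(2+\mathcal N+\frac{\widehat K}{\min_i\tau_i}\Big).$$

Theorem 4.2 finds a strictly feasible $\epsilon$-optimal point with $O(\mathcal N)$ oracle calls and
$$O\big((\sqrt m\,\mathcal L+\mathcal N)\ln(2m\mathcal L\mathcal N)\big)$$
Newton steps, each of which solves one linear system. The sizes of the subgradients enter only through $\mathcal L$.

Path following takes $O(\sqrt m\,|\ln\epsilon|)$ steps for linear programs [21], and a similar bound holds whenever a self-concordant barrier is available [19]. Mehrotra and Ozevin [16, Theorem 4.1] analyzed a version that uses only subgradients. From a nearly central point it takes $O(\rho^{-3}\sqrt m\,|\ln\epsilon|)$ iterations. Here $\rho=\tau/(r^2\sum\gamma_i)$, and $\tau\le\epsilon$ is a lower bound on the slacks at all iterates. Their curvature condition is the case $\nu_i=1$ of A3, which forces differentiability. Hamad and Hinder [9] recently obtained $\tilde O(\epsilon^{-2/3})$ iterations without self-concordance, but they use Lipschitz continuous Hessians.

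The closest results on oracle calls are those of Zhang and Lan [23] for smooth functions and of Zoll and Grimmer [24] for mixed Hölder exponents. Both attain the optimal order in $\epsilon$. Their constants involve the optimal multipliers and can be smaller than ours. In these methods every call is followed by a quadratic program with $m$ constraints.

One may solve each of these programs by path following, as is done for related subproblems in [2]. For $m=O(n)$ this gives a total of about $\sqrt m\,\mathcal N$ linear systems, or about $n^{2.38}\mathcal N$ operations with the solver of [14]. The sliding variants in [23, 24] avoid linear systems, but use a number of matrix-vector products proportional to a Lipschitz constant divided by $\epsilon$. Lezane, Langer and Koolen [15] combine acceleration with second order updates of the multipliers, at $O(nm^2+m^3)$ operations per iteration. Cutting plane methods [10, 20] solve general convex programs with about $n$ calls and $n^3$ operations, and they remain preferable when $\mathcal N$ exceeds $n$.

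Our method keeps the optimal order of calls and replaces the product $\sqrt m\,\mathcal N$ by a sum. For $m=O(n)$ it can be implemented in $n^{2+o(1)}(\sqrt n+\mathcal N)\mathcal L^{O(1)}$ operations. When $m=\Theta(n)$ and $\mathcal N\ge\sqrt n$, this is almost the cost of reading the answers of the oracle.

Several ingredients are borrowed. The averaging of iterates is that of accelerated gradient methods [18]. Several steps share one oracle call as in Lan's gradient sliding [12], and Hölder exponents are treated as in [6]. Aggregated cuts go back to Kiwiel [11]. A steep potential controls all coordinates at once, as in [4], and steps are damped in place of a line search, as in [3]. The barrier acts in our estimates like the Hessian-driven damping of [1]. The implementation builds on the lazy inverse updates of [22, 4]; a hierarchy of stored inverses also appears in [20]. The new ingredient is a rule for moving the aggregated cuts, under which one bounded potential pays for all changes of the slacks during the whole run.

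Section 2 normalizes the problem and states the algorithm. Section 3 collects estimates on the iterates, and Section 4 proves the complexity bounds. Section 5 discusses their limits.

## 2. Basics

We work with the problem
$$(P)\qquad \text{minimize } b^Tx\quad\text{subject to } f_i(x)\le0,\ i=1,\dots,m,$$
where the $f_i$ are convex. A *cut* of $f_i$ at $y$ is an affine function $\ell(x)=f_i(y)+h^T(x-y)$ with $h\in\partial f_i(y)$. The following conditions involve an integer $N\ge1$ and a number $G\ge3N^2$.

**B1** The unit ball contains a point $\bar x$ with all $f_i(\bar x)\le-1$. It also contains a feasible point $x^*$ such that, for all $x$,
$$b^T(x-x^*)\ge-2\max\{0,f_1(x),\dots,f_m(x)\}.$$

**B2** $\|b\|\le G$, and $|f_i(x)|\le G$ for $\|x\|\le9$.

**B3** If $\|x\|,\|y\|\le9$ and $\ell$ is a cut of $f_i$ at $y$, then
$$f_i(x)-\ell(x)\le10^{-6}\big(N^2\|x-y\|^2+1/N\big).$$

**Proposition 2.1** *Under A1–A4, $(NSCP)$ reduces to a problem $(P)$ with $n+1$ variables and $m+1$ constraints that satisfies B1–B3 with $N=O(\mathcal N)$ and $\ln G=O(\mathcal L)$. Any point with*
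$$\max_if_i(x)\le3,\qquad b^T(x-x^*)\le5\tag{2.1}$$
*gives a strictly feasible $\epsilon$-optimal solution of $(NSCP)$.*

**Proof.** In the variables $X=(x,\zeta)$ put
$$b^TX=-\frac{40\widehat K\zeta}{\epsilon},\qquad f_0(X)=\frac{20}{\epsilon}\big(2\widehat K\zeta-c_0(2rx)\big),\qquad f_i(X)=20\Big(1-\frac{2c_i(2rx)}{\tau_i}\Big).$$
Let $x^s$ be the point in A4. Let $x'$ maximize $c_0$ subject to $c_i\ge\tau_i/2$, $i=1,\dots,m$, and put $z'=c_0(x')$. The midpoint of $x^s$ and an optimal solution of $(NSCP)$ shows that $z'\ge z^*-\epsilon/2$.

By Slater's condition there are $\eta_i\ge0$ with $c_0+\sum\eta_i(2c_i/\tau_i-1)\le z'$ on $\mathbb R^n$. Evaluating at $x^s$ gives $\sum\eta_i\le\epsilon$. With $x^*=(x'/(2r),z'/(2\widehat K))$ we obtain
$$b^T(X-x^*)+f_0(X)=\frac{20}{\epsilon}\big(z'-c_0(2rx)\big)\ge-\frac1\epsilon\sum_{i\ge1}\eta_if_i(X).\tag{2.2}$$
This proves B1, with $\bar x=(x^s/(2r),-3/4)$.

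Let $N$ be the least positive integer such that $N^{(1+3\nu_i)/2}\ge1.6\cdot10^8\gamma_ir^{1+\nu_i}/\tau_i$ for all $i$. By A3, the error of a cut of $f_i$ at distance $d$ is at most
$$10^{-6}N^{(1+3\nu_i)/2}d^{1+\nu_i}=10^{-6}(N^2d^2)^{(1+\nu_i)/2}(1/N)^{(1-\nu_i)/2}.$$
The weighted arithmetic-geometric mean inequality gives B3. Condition B2 holds with $G=\max\{3N^2,400\widehat K/\min_i\tau_i\}$.

Finally, (2.1) gives $c_i(2rx)\ge17\tau_i/40$ for $i\ge1$. Together with the equality in (2.2), it gives $c_0(2rx)\ge z'-0.4\epsilon\ge z^*-\epsilon$. ■

From here until Theorem 4.2 we consider $(P)$ under B1–B3.

### 2.1 The Algorithm

The parameters are
$$L=\ln G,\qquad \mu=\frac1{10mL},\qquad p=64+\big\lceil\log_2\big(m(\sqrt mL+N)\big)\big\rceil,\qquad K=10^6p(\sqrt mL+N).$$
Put $t_0=1/G$ and, for $j=1,\dots,N$,
$$t_j=\frac{j^2}{N^2},\qquad \Delta_j=t_j-t_{j-1},\qquad \theta_j=\frac{10^{-5}}{p\max\{j,\sqrt m\}}.$$
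Note that $t_j/(2j)\le\Delta_j\le2t_j/j$.

The method keeps a path parameter $t$ and two points $x,v$. For each constraint it keeps the latest cut $\ell_i$, an aggregated cut $a_i$, and two positive numbers $s_i,q_i$. From these it forms
$$\lambda_i=\frac\mu{s_i},\qquad\chi_i=\frac{q_i}{1+s_i},\qquad\xi_i=(250\chi_i)^p,\qquad e_i(\cdot)=\frac{t\,(\ell_i-a_i)(\cdot)}{q_i}.$$

**Algorithm.**

*Initialization:* Set $t=t_0$, $x=v=w_0=0$, $s_i=1$ and $q_i=1/250$.

*Phase $j$, for $j=1,\dots,N$:*

1. Set $\theta=\theta_j$ and $y_j=(t_{j-1}x+\Delta_jw_{j-1})/t_j$. Call the oracle at $y_j$ to obtain cuts $\ell_i$. If $j=1$, set $a_i=\ell_i$.
2. Make Newton steps until $t=t_j$.
3. Let $w_j$ be the sum of the vectors $\beta t\hat v/\Delta_j$ over the steps of this phase.

*Output:* the final $x$.

**Newton step.** Put $\pi_i=\xi_i(1+4p\theta e_i(v))$ and $\alpha_i=\pi_i/(\lambda_iq_i)$. With the abbreviation
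$$u_i=\frac{t\,a_i(\hat v)}{s_i}+\frac{\chi_i\alpha_i}2,\tag{2.3}$$
solve for $\hat v$ the linear system
$$\hat v-v+\theta t\Big[b+\frac{\hat v-w_{j-1}}{\Delta_j}+\sum_i\lambda_i\big((2+u_i)\nabla a_i+\alpha_i\nabla(\ell_i-a_i)\big)\Big]=0.\tag{2.4}$$
A residual of norm at most $1/(10K)$ is allowed in (2.4). Take the step length
$$\beta=\min\Big\{\theta,\ \frac{t_j}t-1,\ \frac1{16p\max\{\|u\|_\infty,\|\alpha\|_\infty\}},\ \frac{4\theta}{\|\hat v-v\|^2}\Big\},\tag{2.5}$$
where division by zero gives $+\infty$. Then update
$$t^+=(1+\beta)t,\qquad x^+=\frac{x+\beta\hat v}{1+\beta},\qquad v^+=v+\frac\beta\theta(\hat v-v),\qquad s_i^+=\frac{s_i}{1+\beta u_i},$$
$$a_i^+=a_i+\omega_i(\ell_i-a_i),\quad\text{where }\ \omega_i=\frac{\beta\alpha_i}{1+\beta(2+u_i)},$$
$$q_i^+=\max\Big\{\tilde q_i,\frac{1+s_i^+}{500}\Big\},\quad\text{where }\ \tilde q_i=q_i+s_i^+-s_i+\beta t\,\ell_i(\hat v).$$

The matrix of (2.4) is the regularized Hessian of a logarithmic barrier,
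$$H=\Big(1+\frac{\theta t}{\Delta_j}\Big)I+\theta\mu t^2\sum_i\frac{\nabla a_i\nabla a_i^T}{s_i^2}.\tag{2.6}$$
The number $s_i/t$ plays the role of the slack in $a_i\le0$, and its product with the multiplier $\lambda_i$ is the barrier parameter $\mu/t$. The number $q_i/t$ is an allowance for the gap between $a_i$ and $\ell_i$ at $x$. When $\chi_i$ grows, $\alpha_i$ grows steeply and moves $a_i$ toward $\ell_i$.

## 3. Building Blocks for the Analysis

A *state of phase $j$* consists of the values of the variables after the oracle call or after a Newton step of that phase. A primed sum runs over Newton steps already made, and each symbol in a term has the value it had in that step. Thus, summing over all steps, $t=t_0+\sum'\beta t$ and $tx=\sum'\beta t\hat v$. Define
$$D={\sum}'\Big[\frac\beta{4\theta}\|\hat v-v\|^2+\frac{\mu\beta}{5000}\big(\|u\|^2+\|\alpha\|^2\big)\Big],\qquad E_j=10^{-6}\sum_{l=1}^{j-1}\Big(4\|w_l-w_{l-1}\|^2+\frac1N\Big).$$

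We call a state of phase $j$ *regular* if the following hold.

**R1** $s_i>0$, and $a_i$ is a convex combination of the cuts of $f_i$ obtained so far. In particular $a_i\le f_i$.

**R2** $\|v\|\le6$, $\ \|w_{j-1}\|\le8$, $\ \sum_i\xi_i\le10p$, $\ D\le10$, and $\sum_{l<j}\|w_l-w_{l-1}\|^2\le20$.

**R3** $t\ell_i(x)\le q_i-s_i+2+E_j$ and $t(\ell_i-a_i)(x)\le q_i+E_j$.

Condition R2 implies $E_j\le1/4$. The initial state is regular, because $t_0f_i(0)\le1$ and $\xi_i=2^{-p}$.

### 3.1 Accuracy of the Cuts

**Lemma 3.1** *Consider a state of phase $j$ with $\|w_{j-1}\|\le8$ and $\sum'\frac{\beta}{4\theta}\|\hat v-v\|^2\le11$. Suppose that every earlier step started with $\|v\|\le6$. Then $\|x\|,\|y_j\|\le8$, and*
$$t(f_i-\ell_i)(x')\le\tfrac14\quad\text{whenever }\|x'-x\|\le1/j.$$

**Proof.** In every step $\|\hat v\|\le7+\frac14\|\hat v-v\|^2$. Summing over the steps made since the path parameter had the value $t'$ gives
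$${\sum}'\beta t\|\hat v\|\le7(t-t')+11\max(\theta t),\tag{3.1}$$
where the maximum is over the same steps. Taking $t'=t_0$ gives $\|x\|\le8$. The same bound held at the start of the phase, so $\|y_j\|\le8$.

The definition of $y_j$ gives
$$t(x-y_j)=\Delta_j(y_j-w_{j-1})+{\sum}'\beta t(\hat v-y_j),$$
where the sum is over the steps of phase $j$. By (3.1), the right side has norm at most $31\Delta_j+11\theta_jt_j\le63t_j/j$. For $j\ge2$ we have $t\ge t_j/4$, and so $\|x-y_j\|\le252/j$. For $j=1$ this bound is immediate.

Finally, $\|x'\|\le9$, $tN^2\le j^2$ and $t\le1$. Hence B3 bounds the error by $10^{-6}(253^2+1)<1/4$. ■

The next lemma shows that $\ell_i-a_i$ has a small gradient, however large the gradients of the two cuts may be.

**Lemma 3.2** *In a regular state, $1/500\le\chi_i\le1/160$ and*
$$p\theta\|\nabla e_i\|\le0.003,\qquad\tfrac34\xi_i\le\pi_i\le\tfrac54\xi_i.$$
*In particular $\alpha_i>0$. A Newton step from this state satisfies $\frac\beta\theta\|\hat v-v\|\le2$ and $p\beta|e_i(\hat v)|\le0.05$. Here and below, the states preceding a regular state are also assumed regular.*

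**Proof.** The lower bound on $\chi_i$ holds by construction. The upper bound follows from $250\chi_i\le(10p)^{1/p}\le3/2$.

Since $q_i\ge1/500$, condition R3 gives $e_i(x)\le126$. By R1 and Lemma 3.1, $e_i\ge t(\ell_i-f_i)/q_i\ge-125$ on the ball of radius $1/j$ around $x$. As $e_i$ is affine, $\|\nabla e_i\|\le251j$. From $\|v-x\|\le14$ we then get $|e_i(v)|\le3640j$. Because $p\theta j\le10^{-5}$, it follows that $p\theta\|\nabla e_i\|\le0.003$ and $p\theta|e_i(v)|\le0.04$. The latter gives the bounds on $\pi_i$.

The first and last terms of (2.5) give $(\beta/\theta)^2\|\hat v-v\|^2\le4$. Therefore $p\beta|e_i(\hat v)|\le0.04+2\cdot0.003$. ■

### 3.2 The Potential Function

For a feasible point $\hat x$ of the unit ball, define
$$\Phi(\hat x)=\frac12\|v-\hat x\|^2-t\sum_i\lambda_ia_i(\hat x)+\frac1p\sum_i\xi_i+{\sum}'\beta t\Big(b+\frac{\hat v-w_{j-1}}{\Delta_j}\Big)^T(\hat v-\hat x).$$
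In the initial state, B2 and B3 give $-a_i(\hat x)\le2G$. Thus initially
$$\Phi(\hat x)\le\tfrac12+2m\mu+m2^{-p}\le1.\tag{3.2}$$

**Lemma 3.3** *In a state of phase $j$, the primed sum in $\Phi(\hat x)$ is at least*
$$tb^T(x-\hat x)+\frac14\|w_{j-1}-\hat x\|^2+\frac12\sum_{l<j}\|w_l-w_{l-1}\|^2-\frac32.$$

**Proof.** The terms containing $b$ add up to $tb^T(x-\hat x)+t_0b^T\hat x$, and $t_0b^T\hat x\ge-1$.

In a phase $l<j$ the weights $\beta t/\Delta_l$ sum to one. By Jensen's inequality, the remaining terms of that phase add up to at least
$$(w_l-w_{l-1})^T(w_l-\hat x)=\tfrac12\big(\|w_l-w_{l-1}\|^2+\|w_l-\hat x\|^2-\|w_{l-1}-\hat x\|^2\big).$$
In phase $j$ the weights sum to at most one, and $(\hat v-w_{j-1})^T(\hat v-\hat x)\ge-\frac14\|w_{j-1}-\hat x\|^2$. Add these bounds and use $\|w_0-\hat x\|\le1$. ■

## 4. Analysis of the Algorithm

### 4.1 One Newton Step

Lemmas 4.1–4.3 concern a step taken from a regular state. We often omit the index $i$, and we write $\sigma=s/(1+s)$ and $\hat e=e(\hat v)$. By (2.5),
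$$\beta|u|\le\frac1{16p},\qquad\beta\alpha\le\frac1{16p},\qquad\frac1{16p}\le\frac1{1024}.\tag{4.1}$$
We have $s^+-s=-s\beta u+s^+\beta^2u^2$ and $s\chi=\sigma q$. Together with (2.3), these give
$$\tilde q=q\big(1+\beta\hat e-\tfrac12\beta\sigma\alpha\big)+s^+\beta^2u^2.\tag{4.2}$$

**Lemma 4.1** *Conditions R1 and R3 hold after the step.*

**Proof.** By (4.1), $s^+>0$ and $0.9\beta\alpha\le\omega\le2\beta\alpha<1$. This proves R1.

The quantity $t\ell(x)$ changes by $\beta t\ell(\hat v)$, and $q-s$ changes by at least as much. Hence the first inequality of R3 is preserved.

For the second, Lemma 3.2 gives $\omega(1+\beta\hat e)\ge\beta\alpha/2$. Therefore
$$t^+(\ell-a^+)(x^+)=(1-\omega)\big[t(\ell-a)(x)+\beta q\hat e\big]\le q\big(1+\beta\hat e-\tfrac12\beta\alpha\big)+E_j.$$
By (4.2), the right side is at most $q^++E_j$. ■

**Lemma 4.2** *For each constraint, $\chi^+\le1/4$ and*
$$\frac{\xi^+-\xi}p\le\beta\Big[\pi\hat e+2p\theta\xi\big(\hat e-e(v)\big)^2+\mu\chi\alpha\Big(\frac{10}3|u|-\frac3{10}\alpha\Big)\Big]+\frac{2^{-p}}p.$$

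**Proof.** Let $\tilde\chi=\tilde q/(1+s^+)$, which is positive by (4.2). From (4.1) and $\chi\ge1/500$ we get
$$\frac{s^+\beta^2u^2}q\le\frac{2\sigma\beta^2u^2}\chi\le\sigma\beta|u|,\qquad\frac{1+s}{1+s^+}=1+\frac{\sigma\beta u}{1+(1-\sigma)\beta u}\le1+\sigma\beta u.$$
Thus (4.2) yields
$$\ln(\tilde\chi/\chi)\le\delta:=\beta(\hat e+\sigma g),\qquad\text{where }g=2|u|-\alpha/2.$$
Here $\beta|g|\le1/(8p)$, so $|p\delta|\le1$. In particular $\chi^+=\max\{\tilde\chi,1/500\}\le1/4$.

Next, $\xi^+\le\xi\exp(p\delta)+2^{-p}$ and $\exp(p\delta)\le1+p\delta+p^2\delta^2$. We also have $p\delta^2\le\beta(2p\theta\hat e^2+\sigma|g|/4)$. Hence
$$\frac{\xi^+-\xi}p\le\beta\xi\big(\hat e+2p\theta\hat e^2\big)+\beta\xi\sigma\Big(\frac52|u|-\frac38\alpha\Big)+\frac{2^{-p}}p.$$
For the first term, the definition of $\pi$ gives
$$\xi(\hat e+2p\theta\hat e^2)=\pi\hat e+2p\theta\xi\big(\hat e^2-2\hat e\,e(v)\big)\le\pi\hat e+2p\theta\xi\big(\hat e-e(v)\big)^2.$$
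For the second, $\sigma\pi=\mu\chi\alpha$, so Lemma 3.2 gives $\frac45\mu\chi\alpha\le\xi\sigma\le\frac43\mu\chi\alpha$. ■

**Lemma 4.3** *For every feasible $\hat x$ in the unit ball, the step increases $\Phi(\hat x)+D$ by at most $5m\mu\beta+1/K$.*

**Proof.** With $u$ fixed at its computed value, consider the affine function
$$\phi=\sum_i\lambda_i\big[(2+u_i)a_i+\alpha_i(\ell_i-a_i)\big].$$
The update of $a_i$ gives
$$t\sum_i\lambda_ia_i+\beta t\phi=t\sum_i\lambda_i\big(1+\beta(2+u_i)\big)a_i^+.$$
Moreover, $t^+\lambda_i^+=t\lambda_i(1+\beta)(1+\beta u_i)\le t\lambda_i(1+\beta(2+u_i))$, and $a_i^+(\hat x)\le0$. So the second term of $\Phi$ increases by at most $-\beta t\phi(\hat x)$.

Since $\beta\le\theta$, the first term of $\Phi$ increases by at most
$$\frac\beta\theta(\hat v-v)^T(\hat v-\hat x)-\frac\beta{2\theta}\|\hat v-v\|^2.$$
In the inner product, substitute (2.4) for $\hat v-v$. The residual contributes at most $0.9/K$, because $\frac\beta\theta\|\hat v-\hat x\|\le2+7$. The terms containing $b$ and $w_{j-1}$ cancel the new term of the primed sum. Hence $\Phi-\frac1p\sum\xi_i$ increases by at most
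$$-\beta t\phi(\hat v)-\frac\beta{2\theta}\|\hat v-v\|^2+\frac{0.9}K.\tag{4.3}$$
By (2.3),
$$t\phi(\hat v)=\sum_i\big[\mu(2+u_i)(u_i-\tfrac12\chi_i\alpha_i)+\pi_i\hat e_i\big].$$

Now add the inequalities of Lemma 4.2 to (4.3). The terms $\pi_i\hat e_i$ cancel, and $m2^{-p}/p\le0.1/K$ by the choice of $p$. By R2 and Lemma 3.2,
$$\sum_i2p\theta\xi_i\big(\hat e_i-e_i(v)\big)^2\le\frac{20(0.003)^2}\theta\|\hat v-v\|^2\le\frac1{4\theta}\|\hat v-v\|^2.$$
What remains for each constraint is at most $\mu\beta$ times
$$-u^2+2|u|+\chi\big(\alpha+4\alpha|u|-0.3\alpha^2\big).$$
We use $2|u|\le u^2/4+4$, $\ \alpha\le0.1\alpha^2+2.5$ and $4\alpha|u|\le0.1\alpha^2+40u^2$. As $1/500\le\chi\le1/160$, the last display is at most $5-u^2/2-\alpha^2/5000$. The negative terms therefore cover the increase of $D$. ■

### 4.2 The Number of Steps

**Theorem 4.1** *Under B1–B3 the algorithm is well defined and all its states are regular. It makes $N$ oracle calls, at points of norm at most 8, and fewer than $K$ Newton steps. Its output satisfies (2.1).*

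**Proof.** We show by induction that every state reached within $\lfloor K\rfloor$ steps is regular and satisfies
$$tf_i(x)\le\tfrac{11}4,\qquad\Phi(\hat x)+D\le3\tag{4.4}$$
for all $i$ and all feasible $\hat x$ in the unit ball. This holds initially.

We first observe that R1 and (4.4) imply R2. By Lemma 3.3,
$$\begin{aligned}tb^T(x-\hat x)&-t\sum_i\lambda_ia_i(\hat x)+\frac12\|v-\hat x\|^2+\frac14\|w_{j-1}-\hat x\|^2\\&+\frac12\sum_{l<j}\|w_l-w_{l-1}\|^2+\frac1p\sum_i\xi_i+D\le\frac92.\end{aligned}\tag{4.5}$$
For $\hat x=x^*$ the first term is at least $-11/2$, by B1. All other terms are nonnegative, so each of them is at most 10. This gives R2.

Suppose that the next state comes from a Newton step. Lemma 4.1 gives R1 and R3. By R2 and the last term of (2.5), the sum $\sum'\frac\beta{4\theta}\|\hat v-v\|^2$ is now at most 11, so Lemma 3.1 applies to the new state. Also $\chi_i\le1/4$ implies $q_i-s_i\le1/4$. Hence
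$$tf_i(x)\le t\ell_i(x)+\tfrac14\le\tfrac14+2+E_j+\tfrac14\le\tfrac{11}4.$$
Since $\sum'\beta\le2\sum'\ln(1+\beta)\le2L$, inequality (3.2) and Lemma 4.3 give $\Phi+D\le1+10m\mu L+1=3$. Thus (4.4) holds, and so does R2.

Suppose instead that phase $j+1$ begins. Then R1 and (4.4) are unaffected, so R2 holds with $j+1$ in place of $j$. At this moment $x-y_j=(\Delta_j/t_j)(w_j-w_{j-1})$. The new cuts lie below $f_i$. By B3, replacing the old cut by the new one therefore increases $t\ell_i(x)$ by at most
$$10^{-6}\big(4\|w_j-w_{j-1}\|^2+1/N\big)=E_{j+1}-E_j.$$
This gives R3 and completes the induction. Lemma 3.1 gives $\|y_j\|\le8$.

We count these steps according to the term that attains the minimum in (2.5).

- The first term does so at most $2\theta_j^{-1}\ln(t_j/t_{j-1})$ times in phase $j$. Since $j\ln(t_j/t_{j-1})\le3$ for $j\ge2$, the total is at most $2\cdot10^5p(\sqrt mL+3N)$.
- The second term does so at most $N$ times.
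- When the third term does so, $D$ increases by at least $\mu/(5000\cdot256p^2\theta)\ge1/(128p\sqrt mL)$. This happens at most $1280p\sqrt mL$ times.
- When the fourth term does so, $D$ increases by at least one. This happens at most 10 times.

The sum of these counts is less than $\lfloor K\rfloor$, so the algorithm stops before making that many steps. At termination $t=1$, and (2.1) follows from (4.4) and (4.5). ■

### 4.3 The Arithmetic Cost

In this subsection $m=O(n)$. We count exact operations on real numbers, including square roots, logarithms and Gaussian samples. Matrix norms are spectral unless marked otherwise. We use two known facts.

**F1** Matrices of order $d$ can be multiplied, and systems of order $d$ can be solved or inverted, in $O(d^{2.4})$ operations [5]. A matrix product whose three dimensions are $n,n,n^{0.3}$, in any order, takes $n^{2+o(1)}$ operations [13].

**F2** Let $Y$ have dimensions $O(n)$, let $d\ge2$, and let $\Omega$ be a Gaussian matrix with $2d$ columns. Project the columns of $Y$ on the range of $(YY^T)^hY\Omega$, for a suitable $h=O(\ln(n/\eta))$. With probability at least $1-\eta$, the error is at most twice the $(d+1)$st singular value of $Y$. This follows from [8, Theorems 1.1 and 9.2] and Markov's inequality.

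Let $A$ be the matrix with rows $\nabla a_i^T$, and let $R$ be diagonal with $R_{ii}=\sqrt{\theta/\mu}\;t\lambda_i$. By (2.6),
$$I+A^TR^2A\preceq H\preceq2I+A^TR^2A.$$
Write $A_k,R_k$ for these matrices in step $k$. We measure their change by
$$V_k=1+\|\ln R_{k+1}-\ln R_k\|_F+n^{-1/4}\sum_i\big\|\text{row}_i\big(R_k(A_{k+1}-A_k)\big)\big\|.$$

**Lemma 4.4** *We have $\sum_kV_k=O(K\sqrt L)$. The matrix and the right-hand side of (2.4) have norm $(mG)^{O(1)}$.*

**Proof.** In one step the vector $\ln\lambda$ moves by at most $2\beta\|u\|$. By the Cauchy–Schwarz inequality and $D\le10$,
$${\sum}'\beta\|u\|\le(2L\cdot5\cdot10^4/\mu)^{1/2}=O(\sqrt mL).$$
The scalar $\ln(t\sqrt\theta)$ has total variation $O(L)$. Hence the middle terms of the $V_k$ sum to $O(\sqrt mL)$.

Since $\omega_i\le2\beta\alpha_i$, row $i$ of $R(A^+-A)$ has norm at most $2\sqrt{\theta/\mu}\,\beta\pi_i\|\nabla e_i\|$. By R2 and Lemma 3.2, these norms sum to at most $\sqrt{\theta/\mu}\le m^{1/4}\sqrt L$. This proves the first claim.

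For the second, take $\hat x=\bar x$ in (4.5). This gives $t\sum\lambda_i\le10+2G$. By B2, a cut at a point of norm at most 8 has a gradient of norm at most $2G$, and its value at the origin is $O(G)$ in modulus. Finally, $\lambda_i\alpha_i=\pi_i/q_i=O(p)$. These bounds and R2 cover every coefficient in (2.3) and (2.4). ■

A *snapshot of quality $c$* for step $k$ consists of a positive diagonal matrix $\tilde R$, a matrix $\tilde A$, and the inverse of $\tilde H=I+\tilde A^T\tilde R^2\tilde A$, where
$$c^{-1}R_k\preceq\tilde R\preceq cR_k,\qquad\|R_k(A_k-\tilde A)\|\le c.$$
We store $A_k$ with it. By the triangle inequality, the quadratic forms of $H$ and $\tilde H$ agree within a factor that depends only on $c$.

**Lemma 4.5** *Let $\frac1{20}\le\kappa\le\frac25$, and let $k\le k'$ satisfy $V_k+\dots+V_{k'-1}\le n^\kappa$. From a snapshot of quality $c\ge1$ for step $k$, one can compute a snapshot of quality $5c$ for step $k'$ with probability at least $1-\eta$. This takes $n^{2+\kappa-1/20+o(1)}\ln(n/\eta)$ operations.*

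**Proof.** Let $J$ be the set of indices $i$ for which the total variation of $\ln R_{ii}$ between the two steps exceeds one. Running sums identify this set, and Minkowski's inequality gives $|J|\le n^{2\kappa}$. For $i\in J$, replace row $i$ of $\tilde R$ and of $\tilde A$ by its exact value in step $k'$.

For $i\notin J$, the entry $R_{ii}$ varies by a factor less than 3. Let $Y$ be $R_{k'}(A_{k'}-A_k)$ with the rows in $J$ set to zero. The sum of the singular values of $Y$ is at most the sum of its row norms, and hence at most $d=\lceil3n^{\kappa+1/4}\rceil$. So its $(d+1)$st singular value is at most one. By F2 we obtain $\tilde Y$ of rank at most $2d$, in factored form, with $\|Y-\tilde Y\|\le2$.

Add $R_{k'}^{-1}\tilde Y$ to $\tilde A$ on the rows outside $J$. On these rows the new error matrix is $R_{k'}(A_k-\tilde A_{\rm old})+Y-\tilde Y$. Its norm is at most $3c+2\le5c$.

The change of $\tilde R\tilde A$, and hence that of $\tilde H$, has rank $d'=O(n^{2\kappa}+n^{\kappa+1/4})$. We update the inverse by the Woodbury formula and compute the projection in F2 from a Gram matrix. Altogether this needs $O(\ln(n/\eta))$ products of dimensions at most $O(n),O(n),O(d')$. It also needs eliminations of order $O(d')$, which cost $O(n^2)$ since $d'=O(n^{0.8})$.

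If $\kappa\le1/4$, split each product into $O(n^{\kappa-1/20})$ products of width $n^{0.3}$. If $\kappa\ge1/4$, split it into square blocks of order $n^{2\kappa}$, at a cost of $O(n^{2+0.8\kappa})=O(n^{2+\kappa-1/20})$. In both cases F1 gives the bound. ■

We can now prove the main result.

**Theorem 4.2** *Let $(NSCP)$ satisfy A1–A4.*

*(a) The algorithm finds a strictly feasible point with $c_0(x)\ge z^*-\epsilon$. It makes $O(\mathcal N)$ oracle calls and*
$$O\big((\sqrt m\,\mathcal L+\mathcal N)\ln(2m\mathcal L\mathcal N)\big)$$
*Newton steps. Each step solves one positive definite system of order $n+1$. The implied constants are absolute.*

*(b) If $m=O(n)$, a randomized implementation does the same with probability at least $0.99$. It uses $n^{2+o(1)}(\sqrt n+\mathcal N)\mathcal L^{O(1)}$ real arithmetic operations outside the oracle.*

**Proof.** Part (a) follows from Proposition 2.1 and Theorem 4.1.

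For (b), keep snapshots at nine levels $l=0,\dots,8$, all computed exactly for the first step. Before each later step, visit the levels from 8 down to 0. Refresh level $l$ if the sum of the $V_k$ since its last refresh has reached $n^{l/20}$. Level 8 is recomputed exactly, in $O(n^{2.4})$ operations. A level $l<8$ is computed from level $l+1$ by Lemma 4.5, with $\kappa=(l+1)/20$, $\eta=1/(800K)$ and new random numbers. The hypothesis of that lemma holds because level $l+1$ has just been visited.

With probability at least $0.99$, none of the at most $8K$ randomized refreshes fails. Level $l$ is refreshed at most $n^{-l/20}\sum V_k$ times, each time at a cost of $n^{2+l/20+o(1)}\ln(nK)$. By Lemma 4.4 the total cost is within the stated bound.

Since $V_k\ge1$, level 0 is refreshed before every step, and its quality is at most $5^8$. It is therefore a preconditioner for $H$ with bounded condition number. By Lemma 4.4 and $H\succeq I$, preconditioned conjugate gradients reach the residual $1/(10K)$ in $O(\ln(mG))$ iterations of $O(n^2)$ operations each. The rest of a step takes $O(n^2+np)$ operations. ■

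**Remark 1.** Suppose that A1–A3 hold with all $\nu_i=1$, and let $\tau$ and $\rho$ be as in [16]. The last iterate of that method is $\epsilon$-optimal and has slacks at least $\tau$, where $\tau\le\epsilon$. So A4 holds with $\tau_i=\tau$ for $i\ge1$, and $\mathcal N\le1+\rho^{-1/2}$. This gives the comparison stated in the abstract.

**Remark 2.** The estimate of $\tau$ in [16] is exponentially small in $m$, but A4 allows much larger values. Let $x^0$ be strictly feasible, and let $\delta_0\ge\max\{\epsilon,z^*-c_0(x^0)\}$. A convex combination of $x^0$ and an optimal solution satisfies A4 with $\tau_i=\epsilon c_i(x^0)/\delta_0$. Hence $\mathcal N=O(\epsilon^{-2/(1+3\nu)})$ as $\epsilon\to0$, where $\nu=\min_i\nu_i$. In sufficiently high dimension this order is necessary even for maximizing a single function over a ball [17, 7].

## 5. Conclusions

Under A1–A4, the cost of handling $m$ constraints and the cost of learning the functions from subgradients add, up to logarithmic factors. The method needs neither differentiability nor a central starting point.

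In one respect our hypotheses are stronger than those of [16]. The method does not stay near the analytic centers of the original problem, and its intermediate points may be infeasible. This is why A2 and A3 are imposed on a ball. We do not know whether the same bounds hold when only feasible points may be queried.

The numerical constants were chosen to keep the proofs short and are far from practical, and we have not analyzed bit complexity. It also remains open whether the factor $p$ can be removed, which would recover the bound of [21] for linear programs.
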